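# On Cross-Section Averages in Unbalanced Non-stationary Panels: Failure and Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-section averages (CAs) can proxy non-stationary factors, and information criteria (ICs) select them consistently under mild integration. We show that both properties depend on the panel being balanced. Take a one-factor model with Gaussian errors, generic heterogeneous loadings, $N\asymp T$, and a fixed share of cells missing completely at random. Then the standard IC selects all CAs at every degree of mild integration, and under a unit root the pooled Common Correlated Effects (CCE) estimator is inconsistent whichever CAs are used.

We then construct iterated CAs that work for every pattern of $n\ge (N+T)\ln^{10}n$ observed cells and every factor path of polynomial size. The main assumptions are independent units, strictly exogenous errors with weak serial dependence, and a rank condition on each unit's expected loadings. The slope estimator converges at rate $n^{-1/2}+T\ln^4 n/n$. If expected loadings are equal across units, a corrected estimator is asymptotically normal and equivalent to least squares on factor-free data. This last result needs a further sample size condition, met for example when $N\asymp T$ and a positive share of cells is observed. Under a signal condition, we also select exactly as many variables as there are factors.

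MOS subject classification: 91B84

## 1 Introduction

Let $K$ variables for units $i=1,\dots,N$ and periods $t=1,\dots,T$ satisfy
$$Z_i=FC_i+U_i, \tag{1.1}$$
where $F\in\mathbb R^{T\times m}$ holds the latent factors, $C_i\in\mathbb R^{m\times K}$ the loadings, and $U_i$ the idiosyncratic errors. The leading case is the CCE regression of Pesaran (2006),
$$y_i=X_i\beta+F\gamma_i+\varepsilon_i,\qquad X_i=F\Gamma_i+V_i, \tag{1.2}$$
with $k$ regressors, $Z_i=[y_i,X_i]$ and $K=k+1$.

In a balanced panel, the CAs equal $F\bar C$ plus an error that does not involve $F$. This is why CCE tolerates unit roots and very general trends (Kapetanios et al., 2011; Westerlund, 2018). Redundant CAs complicate the bias (Karabiyik et al., 2017), so Margaritella and Westerlund (2023) and De Vos and Stauskas (2024) select CAs by ICs in the style of Bai and Ng (2002). Ditzen and Stauskas (2025), henceforth DS, ask whether selection inherits the robustness of CAs. Using the mildly integrated factors of Magdalinos and Phillips (2009), they find that it does asymptotically, with under-selection in small samples.

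The country panels that motivate this theory are seldom balanced. In practice one averages the units available in each period (Zhou and Zhang, 2016; Ditzen, 2018). Each period then has its own mean loading, and the sampling error in that mean is multiplied by the factor. We ask whether CAs, and their selection, survive this.

Our first answer is negative. In a one-factor Gaussian design with random missingness, the CAs leave a factor component of squared size proportional to $\|F\|^2$ in the data, against $O_p(T)$ in a balanced panel. Theorem 1 locates the threshold at which the IC switches from one average to all of them. It also shows that, for generic loadings, no choice of averages gives a $\sqrt{NT}$-consistent estimator.

Our main answer is positive. One could average over completely observed units, but there may be none. We instead average the residuals again, and repeat. With independent units and a rank condition on expected loadings, each round removes a fixed share of what is left of the factors, down to the noise level, for any pattern of missing data (Theorem 2). This yields estimation and normal inference (Theorem 3) and a selection rule (Theorem 4), under the sample size and signal conditions stated there. We need no overlap or connectivity in the pattern. The factors may be weak, concentrated on a few periods, or of different orders of integration.

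The closest econometric work is on least squares with interactive effects in unbalanced panels (Bai et al., 2015; Su et al., 2025; Czarnowske and Stammann, 2026). Its distribution theory uses strong factors and specified classes of patterns, but allows more general regressors than (1.2). Xiong and Pelger (2023) and Lei and Ross (2024) impute missing values under overlap conditions. Duan et al. (2024) allow non-stationary additive effects. In matrix completion, Hardt and Wootters (2014) and Kelner et al. (2023) weaken the role of the condition number under random sampling. Bhaskara et al. (2021) and Hazan et al. (2022) allow general patterns, with errors that scale with the size of the matrix. Here that size is the source of the problem.

We borrow several tools. Fresh samples in each round, a growing rank, and discarding a small part of the data are used by Kelner et al. (2023). Our trimming step is outlier removal as in Dunagan and Vempala (2004). The correction follows the split-sample instrumental variables idea of Angrist and Krueger (1995).

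## 2 Econometric Setup

Let $d_{it}=1$ if row $t$ of $Z_i$ is observed, and $d_{it}=0$ otherwise. Put $D_i=\operatorname{diag}(d_{i1},\dots,d_{iT})$, $T_i=\operatorname{tr}D_i$, $n=\sum_iT_i$ and $\bar q=n/(NT)$. We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $P_A$ for the projector on the columns of $A$.

The usual CAs $\bar Z$ average, in each period, the units observed in that period. For a set $\mathcal M$ of columns, let $M_i^{\mathcal M}=D_i-P_{D_i\bar Z_{\mathcal M}}$. The pooled CCE estimator and the IC studied by DS become
$$\hat\beta_{\mathcal M}=\Big(\sum_iX_i'M_i^{\mathcal M}X_i\Big)^{-1}\sum_iX_i'M_i^{\mathcal M}y_i,\qquad 
\mathrm{IC}(\mathcal M)=\ln\det \bar Q_{\mathcal M}+|\mathcal M|\,k\,p_{N,T}, \tag{2.1}$$
where $\bar Q_{\mathcal M}=n^{-1}\sum_iX_i'M_i^{\mathcal M}X_i$. Let $\widehat{\mathcal M}_{IC}$ minimize the IC over subsets of the $k$ regressor averages.

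Our positive results use the following assumptions. The quantities $K,m,\beta,\sigma,\kappa,h,\rho$ do not vary with the sample size.

**Assumption 1.** $F$ and $D_1,\dots,D_N$ are non-random. The pairs $(C_i,U_i)$ are independent across $i$.

**Assumption 2.** $\mathbb E(U_i\mid C_i)=0$ and $\mathbb E(U_iU_i'\mid C_i)\preceq\sigma^2I_T$.

**Assumption 3.** $\mathbb E\|C_i\|^2\le\kappa^2$. There is a $K\times m$ matrix $H$ with $\|H\|_{op}\le h$ such that $\|\mathbb E(C_i)H-I_m\|_{op}\le\rho<1$ for all $i$.

**Assumption 4.** Given $C_i$, the errors $V_i$ and $\varepsilon_i$ are independent, and $\mathbb E[(a'\operatorname{vec}U_i)^4\mid C_i]\le\sigma^4\|a\|^4$ for all $a$. Also,
$$n^{-1}\sum_i\mathbb E(V_i'D_iV_i)\to\Sigma,\qquad n^{-1}\sum_i\operatorname{Var}(V_i'D_i\varepsilon_i)\to\Psi,$$
both positive definite.

Assumption 1 should be read as conditioning on the factors and the pattern, which may depend on each other in any way. Unlike DS, we exclude cross-section dependence in the errors. Assumption 2 allows heteroskedasticity and weak serial correlation, whatever the persistence of $F$.

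Assumption 3 is our rank condition. If $\mathbb E(C_i)=C$ has rank $m$, as in Pesaran's random coefficient model, take $H=C^+$ and $\rho=0$. The case $\rho>0$ lets missingness depend on the loadings. With one factor, it suffices that some fixed combination of the expected loadings stays positive and bounded away from zero. For non-random loadings, Assumption 3 is stronger than the condition on $\bar C$ in DS.

For the negative result we use a specific design instead.

**Design A.** There is one factor, $F=f$, and $N,T\to\infty$ with $\ln T=o(N)$.

- The factor is non-random, $\|f\|^2/(N+T)\to\infty$, and $\max_tf_t^2/\|f\|^2\to0$.
- The loadings $c_i=C_i'$ are non-random and bounded. Their mean $\bar c$ tends to $c$, and their sample covariance tends to a positive definite $\Omega$.
- The errors $(\varepsilon_{it},v_{it}')'$ are i.i.d. $N(0,\operatorname{diag}(\sigma_\varepsilon^2,\Sigma_v))$, with a positive definite covariance.
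- The $d_{it}$ are i.i.d. Bernoulli($q$) with $q\in(0,1)$ fixed, independent of the errors.

Define
$$\alpha=\frac{\|f\|^2}{NT},\qquad \nu=\frac{1-q}{qN},\qquad s_{\mathcal M}=\bar c_{\mathcal M}'(\Omega_{\mathcal{MM}})^{-1}\bar c_{\mathcal M},\qquad e_{\mathcal M}=\frac{(1-q)\|f\|^2}{\nu+s_{\mathcal M}},$$
with $s_\emptyset=0$. Let $\Sigma_\Gamma=\lim N^{-1}\sum_i\Gamma_i'\Gamma_i$ and $\Sigma_{\Gamma\gamma}=\lim N^{-1}\sum_i\Gamma_i'\gamma_i$. A subscript $x$ denotes the regressor block.

**Proposition 1.** *Under Design A, for every $\mathcal M\subseteq\{1,\dots,K\}$,*
$$\sum_iZ_i'M_i^{\mathcal M}Z_i=\sum_iU_i'D_iU_i+e_{\mathcal M}\big(\Omega+cc'+o_p(1)\big). \tag{2.2}$$

**Proof:** Section 5.2.

The second term in (2.2) is at least of order $\|f\|^2$, even when the rank condition holds. A redundant average typically raises $s_{\mathcal M}$ and so shrinks this term by a fixed proportion. The IC rewards it for doing so.

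**Theorem 1.** *Assume Design A.*

*(a) Suppose that $p_{N,T}\to0$ and no entry of $\Omega_{xx}^{-1}c_x$ is zero. If $\alpha/p_{N,T}\to0$, then $\mathbb P(|\widehat{\mathcal M}_{IC}|=1)\to1$. If $\alpha/p_{N,T}\to\infty$, then $\mathbb P(|\widehat{\mathcal M}_{IC}|=k)\to1$.*

*(b) If $\Sigma_{\Gamma\gamma}\ne0$, there is $\eta>0$ such that*
$$\mathbb P\Big(\min_{\mathcal M}\|\hat\beta_{\mathcal M}-\beta\|\ge\eta\min(\alpha,1)\Big)\to1 .$$
*Hence no choice of averages is $\sqrt{NT}$-consistent, and none is consistent unless $\alpha\to0$.*

**Proof:** Section 5.2.

Let $N\asymp T$. The Bai–Ng penalties are of order $\ln T/T$, and mild integration with exponent $\tau$ gives $\alpha\asymp T^{\tau-1}$. So the IC selects every average for every $\tau>0$. This can happen even when the sufficient set is unique, as DS assume. An example is $c_x=(1,0)'$ with correlated loadings.

We now turn to the repair. Suppose that unit $i$ has so far been residualized by a projector $M_i$. Define the next averages as the time effects
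$$\hat F=\arg\min_G\sum_i\|M_i(Z_i-G)\|^2 .$$
With $M_i=D_i$ these are the usual CAs. To see why repetition helps, ignore the errors and suppose $\|C_iH-I_m\|_{op}\le\rho$. Then $\hat FH-F$ is a least squares fit to the matrices $F(C_iH-I_m)$, so
$$\sum_i\|M_i(\hat FH-F)\|^2\le\rho^2\sum_i\|M_iF\|^2 .$$
Projecting out $\hat F$ therefore multiplies what is left of $F$ by at most $\rho^2$. Nothing about the pattern was used, because we only measure the error in directions that the data still contain.

With noise and random loadings, we use fresh units in each round and limit the influence of any one unit.

**Algorithm (iterated CAs).** Choose an integer $J\ge1$, $\pi\in(0,1/2]$ and $\ell,\mu\in(0,1)$. Start from $M_i=D_i$. At all times, $L=\mu I_T+\sum_iM_i$ is computed from the current $M_i$. Repeat the following $J$ times.

1. *Trim.* While some $M_iL^{-1}M_i$ has an eigenvalue above $\ell$, subtract $vv'$ from $M_i$, where $v$ is a corresponding unit eigenvector.
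2. *Average.* Draw i.i.d. Bernoulli($\pi$) variables $\xi_i$, independent of the data, and set $\hat F=L^{-1}\sum_i\xi_iM_iZ_i/\pi$.
3. *Project.* If $\xi_i=1$, set $M_i=0$. Otherwise replace $M_i$ by $M_i-P_{M_i\hat F}$.

Finish by trimming once more.

Each $M_i$ remains an orthogonal projector with $M_i\preceq D_i$, so only observed data are used. There are at most $n$ trimming steps, so the algorithm needs polynomially many matrix operations. Let $\mathcal I$ be the set of units never drawn, and put
$$\theta=\rho^2+h^2\kappa^2\ell/\pi,\qquad \Delta=JKN+T\ell^{-1}\ln(1+N/\mu).$$

**Theorem 2.** *Under Assumptions 1–3, if $\theta<1$, then for all $N$, $T$, $F$ and every pattern,*
$$\mathbb E\sum_i\|M_iF\|^2\le\theta^JN\|F\|^2+\frac{\mu\|F\|^2+h^2\sigma^2T/\pi}{1-\theta}, \tag{2.3}$$
$$\sum_{i\in\mathcal I}\operatorname{rank}(D_i-M_i)\le\Delta,\qquad \mathbb E\sum_{i\notin\mathcal I}T_i\le J\pi n. \tag{2.4}$$

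**Proof:** Section 5.3.

The first bound measures what is left of the factors, and the second measures the data spent. For asymptotics we let $n\to\infty$ and require
$$J\pi\to0,\qquad \ell/\pi\to0,\qquad \Delta=o(n),\qquad (\theta^JN+\mu/\ell)\|F\|^2=O(T). \tag{2.5}$$
Then $\sum_i\|M_iF\|^2=O_p(T/\pi)$, which is the balanced-panel order up to the factor $1/\pi$. Also $N+T/\pi=O(\Delta)$.

One choice of tuning covers all factor paths with $\|F\|\le n^{O(1)}$ and all patterns with $n\ge(N+T)\ln^{10}n$:
$$J=\lceil\ln^2n\rceil,\qquad \pi=\ln^{-4}n,\qquad \mu=e^{-\ln^2n},\qquad \frac Tn\ln^4n\le\ell\le\ln^{-6}n. \tag{2.6}$$
Indeed, $\theta\to\rho^2$, both $\theta^J$ and $\mu/\ell$ vanish faster than any power of $n$, and $\Delta=O(n/\ln^2n)$. This choice does not depend on $m$, $\rho$ or the persistence of $F$.

For $T\times T$ matrices $R_i$, define
$$\hat Q=\sum_iX_i'R_iX_i,\qquad \hat\beta=\hat Q^{-1}\sum_iX_i'R_iy_i,\qquad \hat g_i=X_i'R_i(y_i-X_i\hat\beta).$$
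The *iterated estimator* takes $R_i=M_i$.

The *corrected estimator* uses one more draw. Assign each unit independently to sample $a$, to sample $b$, or to neither, with probabilities $\pi$, $\pi$ and $1-2\pi$. Let $A$ and $B$ be the averages of Step 2 for the two samples, computed with the final $M_i$. Let $G_i$ be $(A'M_iB+B'M_iA)/2$ with its negative eigenvalues set to zero. Put $R_i=0$ for units in either sample, and otherwise
$$R_i=M_i-M_iA(G_i+\lambda I_K)^{-1}B'M_i,\qquad \lambda=\pi\sqrt n/N .$$

We say that an estimator has the *oracle property* if
$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_{i=1}^NV_i'D_i\varepsilon_i+o_p(1)\to_dN(0,\Sigma^{-1}\Psi\Sigma^{-1})$$
and $n\hat Q^{-1}(\sum_i\hat g_i\hat g_i')(\hat Q')^{-1}\to_p\Sigma^{-1}\Psi\Sigma^{-1}$. This is the expansion of least squares on all $n$ observations after the true factor components have been subtracted.

**Theorem 3.** *Suppose that Assumptions 1–4 and (2.5) hold.*

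*(a) The iterated estimator satisfies $\hat\beta-\beta=O_p\big(n^{-1/2}+T/(\pi n)\big)$. It has the oracle property if $T/\pi=o(\sqrt n)$.*

*(b) The corrected estimator has the oracle property if $\mathbb E(C_i)$ is the same for all $i$ and*
$$\ell/\bar q^{\,2}+\ell^2T/\bar q=O(\pi^5). \tag{2.7}$$

**Proof:** Section 5.4.

In a balanced panel, the condition in (a) is the familiar $T/N\to0$, up to the factor $\pi$. With the smallest $\ell$ in (2.6), condition (2.7) holds whenever
$$\bar q^{\,3}N^2\ge(N+T)\ln^{28}n .$$
If a positive share of cells is observed, this allows $T$ to be almost as large as $N^2$. If $N\asymp T$, it allows the observed share to fall almost as fast as $N^{-1/3}$. Both parts hold along every sequence of patterns and factor paths that meets the conditions. Redundant variables do no harm.

Finally, we return to selection. Let $\mathrm{sv}_j$ denote the $j$-th largest singular value. For a threshold $\omega$, put
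$$\hat m=\#\Big\{j\le K:\ \sum_{i\in\mathcal I}\mathrm{sv}_j^2\big((D_i-M_i)Z_i\big)>\omega\Big\}.$$
For a set $\mathcal M$ of variables, rerun the algorithm with the same draws, using only those variables in Step 2. Call the output $M_i(\mathcal M)$. Let $\widehat{\mathcal M}$ minimize $\sum_i\|M_i(\mathcal M)Z_i\|^2$ over sets of size $\hat m$.

**Theorem 4.** *Suppose that Assumptions 1–3 and (2.5) hold, with an $H$ whose rows vanish outside some set $\mathcal M_0$ of size $m$. Suppose also that $\Delta=o(\omega)$ and $\sum_i\mathrm{sv}_m^2(D_iFC_i)/\omega\to_p\infty$. Then*
$$\mathbb P(|\widehat{\mathcal M}|=m)\to1,\qquad \sum_i\|M_i(\widehat{\mathcal M})FC_i\|^2=O_p(\Delta).$$

**Proof:** Section 5.5.

Such an $H$ exists whenever the loadings have a fixed common mean of rank $m$. With the largest $\ell$ in (2.6), $\Delta=O((N+T)\ln^8n)$, so $\omega=(N+T)\ln^9n$ is admissible. The signal condition asks that enough individual units load on all $m$ factors. The theorem gives the right number of variables and shows that their iterated averages remove the factors. It does not claim that $\widehat{\mathcal M}=\mathcal M_0$.

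**Remark 1.** The mechanism behind Theorem 1 is not special to random missingness. Without errors, let $\bar c_t$ be the mean loading of the units observed at $t$. The factor lies in the span of the CAs if and only if some $b$ solves $b'\bar c_t=1$ for all $t$ with $f_t\neq0$. Under staggered entry with more than $K$ cohorts, this system has more equations than unknowns.

**Remark 2.** Some lower bound on $n/(N+T)$ is unavoidable. If $T=1$ and loadings and errors are Gaussian, a small change in $\beta$ can be offset by a change in the covariance of the loadings. If $N=1$ and $f_t$ is Gaussian white noise, it can be offset by changing the loadings and error variances. We have not optimized the powers of $\ln n$.

**Remark 3.** Unit-specific intercepts are handled by starting from the projectors that demean each unit over its observed periods. Theorems 2 and 3 then hold with $\Delta$ increased by $N$.

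## 3 Illustration

We report no simulations, but Proposition 1 gives the bias in closed form. In Design A, take $k=1$, $\beta=0$ and $\Sigma_v=1$. Let $\gamma_i$ and $\Gamma_i$ be independent draws from $\{0,2\}$ with equal probabilities. With both averages, $s_{\mathcal M}\to2$, $\Sigma_\Gamma=2$ and $\Sigma_{\Gamma\gamma}=1$. Hence
$$\hat\beta_{\mathcal M}-\beta=\frac{x}{2(1+x)}\big(1+o_p(1)\big),\qquad x=\frac{1-q}{q}\,\alpha .$$
Let $N=T$. For a standard Gaussian random walk, $\alpha\to_d\int_0^1W(u)^2du$, where $W$ is Brownian motion, so the bias does not vanish. For a linear trend, $x\to\infty$ and the bias tends to $1/2$ for every $q<1$. This is also the limiting bias of pooled least squares that ignores the factor.

Few rounds are needed to repair this. Conditionally on the pattern, Assumptions 1–4 hold with $\rho=0$. Take $\pi=1/\ln n$, $\ell=\ln^2n/N$ and $\mu=n^{-2}$. Then $\theta=O(\ln^3n/N)$, and (2.5) and (2.7) hold for the values of $J$ below. Random factors have Gaussian innovations and are conditioned on.

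| Factor | Order of $\lVert f\rVert^2$ | Order of CCE error | Rounds $J$ | Error of corrected estimator |
|---|---|---|---|---|
| Mildly integrated, $0<\tau<1$ | $T^{1+\tau}$ | $T^{\tau-1}$ | 2 | $O_p(T^{-1})$ |
| Random walk | $T^2$ | $1$ | 3 | $O_p(T^{-1})$ |
| Linear trend | $T^3$ | $1$ | 4 | $O_p(T^{-1})$ |

## 4 Conclusion

The robustness of CAs to non-stationary factors rests on averaging the same units in every period. Without that, even completely random gaps can make the IC select everything and leave CCE inconsistent. Averaging residuals repeatedly restores consistency for any pattern with enough observations, given independent units and a rank condition on expected loadings. It also gives oracle inference and selection under the further conditions of Theorems 3 and 4. Cross-sectionally dependent errors, predetermined regressors and small-sample tuning remain open.

## 5 Supplement

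### 5.1 Auxiliary Results

We write $\lesssim$ for inequality up to a constant that depends only on the fixed quantities of the model. Let $\|Y\|_L^2=\operatorname{tr}(Y'LY)=\sum_i\|M_iY\|^2+\mu\|Y\|^2$. We often use the conditional Markov inequality: a non-negative variable inherits the $O_p$ or $o_p$ order of its conditional mean.

At any stage of the algorithm, let $\mathcal F$ be generated by the draws so far and by $(C_i,U_i)$ for the units drawn so far. All $M_i$ are $\mathcal F$-measurable, and $M_i=0$ for drawn units. The draws are independent of the data. So, given $\mathcal F$, the undrawn units are independent and keep their original distributions.

**Lemma 1.** *(a) For any $Y_0,\dots,Y_N$,*
$$\Big\|L^{-1}\Big(\sum_iM_iY_i-\mu Y_0\Big)\Big\|_L^2\le\sum_i\|M_iY_i\|^2+\mu\|Y_0\|^2 .$$
*(b) After trimming, $\|L^{-1/2}M_i\|_{op}^2\le\ell$. Consequently, for any $Y$ and $\tilde Y$,*
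$$\|M_iY\|^2\le\ell\|Y\|_L^2,\qquad \sum_i\|Y'M_i\tilde Y\|^2\le\ell\|Y\|_L^2\|\tilde Y\|_L^2 .$$

**Proof.** Stack $\sqrt\mu I_T,M_1,\dots,M_N$ into $\mathsf B$, so that $L=\mathsf B'\mathsf B$. Stack $-\sqrt\mu Y_0,M_1Y_1,\dots,M_NY_N$ into $\mathsf y$. The left side of (a) is $\|P_{\mathsf B}\mathsf y\|^2\le\|\mathsf y\|^2$.

The first claim of (b) is the stopping rule. The second follows from $M_iY=M_iL^{-1/2}L^{1/2}Y$. The third follows from $\|Y'M_i\tilde Y\|\le\|M_iY\|\|M_i\tilde Y\|$. ∎

**Lemma 2.** *Under Assumptions 1–3, the average in Step 2 is*
$$\hat F=L^{-1}\sum_iM_iF\,\mathbb E(C_i)+\mathcal C+\mathcal U,$$
*where*
$$\mathcal C=L^{-1}\sum_iM_iF\big(\xi_iC_i/\pi-\mathbb EC_i\big),\qquad \mathcal U=L^{-1}\sum_i\xi_iM_iU_i/\pi .$$
*Given $\mathcal F$ just before the draw, $\mathcal C$ and $\mathcal U$ are centered and uncorrelated, and*
$$\mathbb E(\|\mathcal C\|_L^2\mid\mathcal F)\le\frac{\kappa^2\ell}{\pi}\sum_i\|M_iF\|^2,\qquad \mathbb E(\|\mathcal U\|_L^2\mid\mathcal F)\le\frac{\sigma^2T}{\pi}.$$

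**Proof.** Each sum has conditionally independent, centered terms. The two sums are uncorrelated because $\mathbb E(U_i\mid C_i)=0$.

By Lemma 1(b), term $i$ of $\mathcal C$ contributes at most $\ell\|M_iF\|^2\,\mathbb E\|\xi_iC_i/\pi\|^2\le\kappa^2\ell\|M_iF\|^2/\pi$. Term $i$ of $\mathcal U$ contributes at most $\sigma^2\operatorname{tr}(L^{-1}M_i)/\pi$, and $\sum_i\operatorname{tr}(L^{-1}M_i)\le T$. ∎

**Lemma 3.** *Let Assumptions 1–4 hold and $N+T=o(n)$. Let $\mathcal J$ be a random set of units, independent of the data, with $\mathbb E\sum_{i\notin\mathcal J}T_i=o(n)$. Let $\mathcal G$ be a $\sigma$-field that determines $\mathcal J$ and the $R_i$, and given which the units in $\mathcal J$ are independent with their original distributions. Suppose that $R_i=0$ for $i\notin\mathcal J$, and that*

*(i) $\sum_{i\in\mathcal J}\big(\|R_i-D_i\|^2+\|R_i-D_i\|_*\big)=o_p(n)$;*

*(ii) $\sum_i\big(\|R_iF\|^2+\|R_i'F\|^2\big)=o_p(n)$;*

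*(iii) $\sum_i\|F'R_iF\|=O_p(b_n)$ with $b_n=o(n)$.*

*Then $\hat\beta-\beta=O_p(n^{-1/2}+b_n/n)$. If $b_n=o(\sqrt n)$, the oracle property holds.*

**Proof.** Put $g_i=V_i'D_i\varepsilon_i$. Assumption 4 gives $\mathbb Eg_i=0$ and $\mathbb E\|g_i\|^4+\mathbb E\|V_i'D_iV_i\|^2\lesssim T_i^2$. Moreover, $\sum_iT_i^2\le Tn=o(n^2)$. By Chebyshev's inequality and Lyapunov's theorem,
$$n^{-1}\sum_iV_i'D_iV_i\to_p\Sigma,\qquad n^{-1}\sum_ig_ig_i'\to_p\Psi,\qquad n^{-1/2}\sum_ig_i\to_dN(0,\Psi).$$

Next write $X_i'R_i(y_i-X_i\beta)=g_i+r_i+w_i$, where
$$r_i=\Gamma_i'F'R_iF\gamma_i,\qquad w_i=V_i'(R_i-D_i)\varepsilon_i+\Gamma_i'F'R_i\varepsilon_i+V_i'R_iF\gamma_i .$$
By (iii), $\sum_i\|r_i\|=O_p(b_n)$. Given $\mathcal G$, the $w_i$ with $i\in\mathcal J$ are independent and centered, with second moments $\lesssim\|R_i-D_i\|^2+\|R_i'F\|^2+\|R_iF\|^2$. For $i\notin\mathcal J$ we have $w_i=-g_i$. Given $\mathcal J$, these terms are independent and centered, with second moments $\lesssim T_i$. Hence
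$$\Big\|\sum_iw_i\Big\|^2+\sum_i\|w_i\|^2=o_p(n).$$

For $i\in\mathcal J$, the conditional mean of $\|X_i'R_iX_i-V_i'D_iV_i\|$ is
$$\lesssim\|R_i-D_i\|_*+\|R_iF\|+\|R_i'F\|+\|F'R_iF\|,$$
where the first term comes from the singular value decomposition of $R_i-D_i$. For $i\notin\mathcal J$, the mean given $\mathcal J$ is $\lesssim T_i$. By (i)–(iii), the Cauchy–Schwarz inequality and $N=o(n)$,
$$\sum_i\|X_i'R_iX_i-V_i'D_iV_i\|=o_p(n).$$
So $\hat Q/n\to_p\Sigma$, and the rate and the expansion follow.

The last display also gives $\sum_i\|X_i'R_iX_i\|^2=o_p(n^2)$. If $b_n=o(\sqrt n)$, then
$$\sum_i\|\hat g_i-g_i\|^2\lesssim\Big(\sum_i\|r_i\|\Big)^2+\sum_i\|w_i\|^2+\|\hat\beta-\beta\|^2\sum_i\|X_i'R_iX_i\|^2=o_p(n).$$
This proves consistency of the variance estimator. ∎

### 5.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Write $\phi=\|f\|^2$, $n_t=\sum_id_{it}$ and $M_i=M_i^{\mathcal M}$. Hoeffding's inequality and $\ln T=o(N)$ give $\max_t|n_t/(qN)-1|=o_p(1)$. We may therefore assume that all $n_t\ge qN/2$ when bounding the averages.

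*The averages.* Let $\bar U$ hold the period averages $\bar u_t'$ of the observed errors. Then $\bar Z=f\bar c'+E$, where row $t$ of $E$ is $(qN/n_t)f_t\psi_t'+\bar u_t'$ and
$$\psi_t=\frac1{qN}\sum_j(d_{jt}-q)(c_j-\bar c).$$
The vectors $\psi_t/\sqrt\nu$ are i.i.d. over $t$ and centered. They have bounded fourth moments and covariance tending to $\Omega$.

Let $E^0$ have rows $f_t\psi_t'$. Then $\|E^0\|^2=O_p(\phi\nu)$ and $\|\bar U\|^2=O_p(T/N)=o_p(\phi\nu)$. Hence $\|E-E^0\|^2=o_p(\phi\nu)$.

Define
$$\delta_i=\big\|(q\phi)^{-1}[f,E/\sqrt\nu]'D_i[f,E/\sqrt\nu]-\operatorname{diag}(1,\Omega)\big\|.$$
Replacing $E$ by $E^0$ changes $\delta_i$ by $o_p(1)$, uniformly in $i$. After this replacement, the Gram matrix is $q^{-1}\sum_t(f_t^2/\phi)d_{it}\zeta_t\zeta_t'$ with $\zeta_t=(1,\psi_t'/\sqrt\nu)'$. Its entries have variance $O(\max_tf_t^2/\phi)=o(1)$. Its mean is $\mathbb E(\zeta_t\zeta_t'\mid d_{it}=1)$. This tends to $\operatorname{diag}(1,\Omega)$ uniformly in $i$, because unit $i$ contributes only $O(N^{-1/2})$ to $\zeta_t$. Thus $N^{-1}\sum_i\delta_i=o_p(1)$.

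*The factor term.* We have
$$\|M_if\|^2=\min_b\big\|D_i\{f(1-b'\bar c_{\mathcal M})-E_{\mathcal M}b\}\big\|^2 .$$
Since $\operatorname{diag}(1,\Omega)$ is positive definite, the objective equals
$$q\phi\,\{(1-b'\bar c_{\mathcal M})^2+\nu b'\Omega_{\mathcal{MM}}b\}\,(1+O(\delta_i)),$$
uniformly in $b$. The minimum of the expression in braces is $\nu/(\nu+s_{\mathcal M})$. Therefore $\big|N\|M_if\|^2/e_{\mathcal M}-1\big|\lesssim\delta_i$. As the loadings are bounded,
$$\sum_ic_ic_i'\|M_if\|^2=e_{\mathcal M}\big(\Omega+cc'+o_p(1)\big),\qquad \sum_i\|M_if\|^2=O_p(e_{\mathcal M}).$$

*The error terms.* Given the pattern, the deviations $\tilde U_i=D_i(U_i-\bar U)$ are jointly Gaussian and independent of $\bar U$, hence of all the $M_i$. Their joint covariance matrix has bounded operator norm. Since $\operatorname{rank}(D_i-M_i)\le K$,
$$\sum_i\|(D_i-M_i)U_i\|^2\le2N\|\bar U\|^2+2\sum_i\|(D_i-M_i)\tilde U_i\|^2=O_p(T+N).$$
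Also,
$$\sum_ic_if'M_iU_i=\sum_ic_if'M_i\bar U+\sum_ic_if'M_i\tilde U_i=O_p\big(\sqrt{e_{\mathcal M}T}\big)+O_p\big(\sqrt{e_{\mathcal M}}\big).$$
The first order follows from the Cauchy–Schwarz inequality and the second from the conditional variance. Both displays are $o_p(e_{\mathcal M})$, because $e_{\mathcal M}\gtrsim\phi$ and $\phi/(N+T)\to\infty$. This proves (2.2). ∎

**Proof of Theorem 1.** Put $\hat\Sigma_v=n^{-1}\sum_iV_i'D_iV_i\to_p\Sigma_v$. By (2.2),
$$\bar Q_{\mathcal M}=\hat\Sigma_v+(e_{\mathcal M}/n)\big(\Sigma_\Gamma+o_p(1)\big),$$
where $\Sigma_\Gamma$ is positive definite. The following statements hold with probability tending to one. We have $e_{\mathcal M}/n\gtrsim\alpha$ for every set, and $e_{\mathcal M}/n\asymp\alpha$ when $c_{\mathcal M}\ne0$.

(a) Let $\alpha=o(p_{N,T})$. Every set has $\bar Q_{\mathcal M}\succeq\hat\Sigma_v$. A singleton with non-zero mean loading has $\ln\det\bar Q_{\mathcal M}\le\ln\det\hat\Sigma_v+O(\alpha)$, so it beats every set of two or more averages. It also beats the empty set, for which $e_\emptyset/n\asymp\phi/T\to\infty$.

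Now let $p_{N,T}=o(\alpha)$, and let $\overline{\mathcal M}$ be the set of all regressors. The limit of $s_{\mathcal M}$ is the maximum of $2b'c_x-b'\Omega_{xx}b$ over $b$ supported on $\mathcal M$. The unrestricted maximizer $\Omega_{xx}^{-1}c_x$ is unique and has no zero entry. So $\liminf e_{\mathcal M}/e_{\overline{\mathcal M}}>1$ for every proper subset $\mathcal M$. It follows that
$$\lambda_{\min}(\bar Q_{\mathcal M}-\bar Q_{\overline{\mathcal M}})\gtrsim\alpha,\qquad \|\bar Q_{\overline{\mathcal M}}\|\lesssim1+\alpha .$$
The difference of log-determinants is therefore $\gtrsim\min(\alpha,1)$, which dominates the penalty.

(b) By (2.2),
$$\bar Q_{\mathcal M}(\hat\beta_{\mathcal M}-\beta)=O_p(n^{-1/2})+(e_{\mathcal M}/n)\big(\Sigma_{\Gamma\gamma}+o_p(1)\big).$$
The first term is negligible, because $\alpha\sqrt{NT}\ge2\phi/(N+T)\to\infty$. Hence
$$\|\hat\beta_{\mathcal M}-\beta\|\gtrsim\frac{e_{\mathcal M}/n}{1+e_{\mathcal M}/n}\gtrsim\min(\alpha,1)$$
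for each of the finitely many sets $\mathcal M$. ∎

### 5.3 Proof of Theorem 2

Consider one round. Let $M_i$ and $L$ be the values after Step 1, and let $M_i^+$ be the values after Step 3. Then $M_i^+\hat F=0$ and $M_i^+\preceq M_i$. Therefore
$$\sum_i\|M_i^+F\|^2=\sum_i\|M_i^+(\hat FH-F)\|^2\le\|\hat FH-F\|_L^2 .$$
Since $F=L^{-1}(\sum_iM_iF+\mu F)$, Lemma 2 gives
$$\hat FH-F=L^{-1}\Big[\sum_iM_iF\big(\mathbb E(C_i)H-I_m\big)-\mu F\Big]+(\mathcal C+\mathcal U)H .$$
The first term is $\mathcal F$-measurable. By Lemma 1(a) and Assumption 3, its squared $L$-norm is at most $\rho^2\sum_i\|M_iF\|^2+\mu\|F\|^2$. The second term is conditionally centered and is bounded by Lemma 2. Hence
$$\mathbb E\Big(\sum_i\|M_i^+F\|^2\,\Big|\,\mathcal F\Big)\le\theta\sum_i\|M_iF\|^2+\mu\|F\|^2+\frac{h^2\sigma^2T}{\pi}.$$
Trimming cannot increase $\sum_i\|M_iF\|^2$, whose initial value is at most $N\|F\|^2$. Iterating gives (2.3).

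For (2.4), a trimming step replaces $L$ by $L-vv'$. This multiplies $\det L$ by $1-v'L^{-1}v<e^{-\ell}$. No step increases $\det L$, which always lies in $[\mu^T,(N+\mu)^T]$. So there are at most $T\ell^{-1}\ln(1+N/\mu)$ trimming steps over all rounds, and each removes one dimension. Step 3 removes at most $K$ dimensions per undrawn unit and round. Finally, each unit is drawn with probability at most $J\pi$. ∎

The proof of (2.4) did not use Assumption 3.

### 5.4 Proof of Theorem 3

**Part (a).** Apply Lemma 3 with $\mathcal J=\mathcal I$ and $\mathcal G=\mathcal F$. As $D_i-M_i$ is a projector, the sum in (i) is at most $2\Delta=o(n)$. Conditions (ii) and (iii) hold with $b_n=T/\pi$, by (2.3) and (2.5).

**Part (b).** Let $C=\mathbb E(C_i)$ and $\Theta=FC$. By Assumption 3, $F=\Theta H(CH)^{-1}$ and $\|H(CH)^{-1}\|_{op}\le h/(1-\rho)$. So we may check (ii) and (iii) with $\Theta$ in place of $F$. Let $\mathcal J$ be the set of units never drawn, including in the extra draw. Let $\mathcal G$ be $\mathcal F$ after that draw.

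*The two averages.* Lemma 2 applies to each sample. It gives $A=\Theta+A_1+A_2$, where $A_1=\mathcal C-\mu L^{-1}\Theta$ and $A_2=\mathcal U$. Likewise $B=\Theta+B_1+B_2$. By Lemmas 1(a) and 2, (2.3) and (2.5),
$$\|\Theta\|_L^2+\|A_2\|_L^2+\|B_2\|_L^2=O_p(T/\pi),\qquad \|A_1\|_L^2+\|B_1\|_L^2=O_p(\ell T/\pi^2). \tag{A.1}$$
In particular, $\|A\|_L^2+\|B\|_L^2=O_p(T/\pi)$. Define
$$\delta_i=\|\Theta'M_i(A-\Theta)\|+\|\Theta'M_i(B-\Theta)\|+\|(A-\Theta)'M_i(B-\Theta)\|,$$
and expand each product. By Lemma 1(b) and (A.1), the terms that contain $A_1$ or $B_1$ contribute $O_p(\ell^2T^2/\pi^3)$ to $\sum_i\delta_i^2$.

The remaining terms are $\Theta'M_iA_2$, $B_2'M_iA_2$ and $\Theta'M_iB_2$. Condition on the $J$ rounds, on the extra draw, and on the data in sample $b$. For any $v$ in the range of $M_i$ that is fixed under this conditioning,
$$\mathbb E\big(\|v'A_2\|^2\mid\cdot\big)\le\frac{\sigma^2}{\pi^2}\sum_jv'L^{-1}M_jL^{-1}v\le\frac{\sigma^2}{\pi^2}v'L^{-1}v\le\frac{\sigma^2\ell}{\pi^2}\|v\|^2 .$$
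Apply this to the columns of $M_i\Theta$ and $M_iB_2$, and sum over $i$. The first two terms then contribute $O_p(\ell T/\pi^3)$. The third is symmetric to the first. By (2.7) and $N\lambda^2=\pi^2\bar qT$,
$$\sum_i\delta_i^2=O_p\big(\ell T(1+\ell T)/\pi^3\big)=O_p(N\lambda^2). \tag{A.2}$$

*Condition (iii).* Let $S_i=\Theta'M_i\Theta$, so that $\|A'M_iB-S_i\|\le\delta_i$. Symmetrizing and projecting on the positive semi-definite cone do not increase the Frobenius distance to $S_i$. Hence $\|G_i-S_i\|\le\delta_i$.

Put $W_i=(G_i+\lambda I_K)^{-1}$, so that $\|W_i\|_{op}\le1/\lambda$. We can write
$$S_i=W_i^{-1}+E_0,\qquad \Theta'M_iA=W_i^{-1}+E_1,\qquad B'M_i\Theta=W_i^{-1}+E_2,$$
where each $\|E_j\|_{op}\le\lambda+2\delta_i$. For $i\in\mathcal J$,
$$\Theta'R_i\Theta=E_0-E_1-E_2-E_1W_iE_2 .$$
Thus $\|\Theta'R_i\Theta\|\lesssim\lambda+\delta_i^2/\lambda$. By (A.2), condition (iii) holds with $b_n=N\lambda=\pi\sqrt n=o(\sqrt n)$.

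*Condition (i).* By Lemma 1(b) and (2.7),
$$\sum_{i\in\mathcal J}\|R_i-M_i\|^2\le\lambda^{-2}\sum_i\|M_iA\|^2\|M_iB\|^2\le\frac{\ell\|A\|_L^2\|B\|_L^2}{\lambda^2}=O_p\Big(\frac{n\ell}{\bar q^{\,2}\pi^4}\Big)=o_p(n).$$
Each $R_i-M_i$ has rank at most $K$. So the sum of their nuclear norms is $o_p(\sqrt{Nn})=o_p(n)$. Combining these bounds with (2.4) gives (i).

*Condition (ii).* Since $W_iB'M_i\Theta=I_K+W_iE_2$,
$$\|R_i\Theta\|\le\|M_i\Theta\|+2\|M_iA\|(1+\delta_i/\lambda).$$
Using $\max_i\|M_iA\|^2\le\ell\|A\|_L^2$, (A.2) and (2.7),
$$\sum_i\|R_i\Theta\|^2=O_p\big(T/\pi+\ell NT/\pi\big)=o_p(n).$$
The same argument, with $A$ and $B$ exchanged, bounds $\sum_i\|R_i'\Theta\|^2$. Lemma 3 completes the proof. ∎

### 5.5 Proof of Theorem 4

For $i\in\mathcal I$, write
$$(D_i-M_i)Z_i=D_iFC_i+\Xi_i,\qquad \Xi_i=(D_i-M_i)U_i-M_iFC_i .$$
Conditioning on $\mathcal F$ and using Theorem 2 gives $\sum_{i\in\mathcal I}\|\Xi_i\|^2=O_p(\Delta)=o_p(\omega)$. By Weyl's inequality, the singular values of $(D_i-M_i)Z_i$ and $D_iFC_i$ differ by at most $\|\Xi_i\|$.

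For $j>m$, the statistic in the definition of $\hat m$ is therefore $o_p(\omega)$. For $j\le m$, it is at least
$$\tfrac12\sum_{i\in\mathcal I}\mathrm{sv}_m^2(D_iFC_i)-o_p(\omega).$$
Given the data, Markov's inequality shows that this sum is at least half of the sum over all units, with probability at least $1-2J\pi$. Hence $\mathbb P(\hat m=m)\to1$.

Now fix any set $\mathcal M$ and put $\mathcal E_{\mathcal M}=\sum_i\|M_i(\mathcal M)FC_i\|^2$. The bound (2.4) holds for every $\mathcal M$, so
$$\sum_{i\in\mathcal I}\|(D_i-M_i(\mathcal M))U_i\|^2=O_p(\Delta).$$
Given $\mathcal F$ and the loadings, the cross term $\sum_i\operatorname{tr}(C_i'F'M_i(\mathcal M)U_i)$ is centered with variance $\lesssim\mathcal E_{\mathcal M}$. Therefore
$$\sum_i\|M_i(\mathcal M)Z_i\|^2=\sum_{i\in\mathcal I}\|D_iU_i\|^2+\mathcal E_{\mathcal M}+O_p(\Delta)+O_p(1)\sqrt{\mathcal E_{\mathcal M}} .$$
The first term on the right does not depend on $\mathcal M$, and there are finitely many sets.

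The variables in $\mathcal M_0$ satisfy Assumption 3 with the same constants. So Theorem 2 gives $\mathcal E_{\mathcal M_0}=O_p(T/\pi)=O_p(\Delta)$. On the event $\hat m=m$, comparing $\widehat{\mathcal M}$ with $\mathcal M_0$ yields
$$\mathcal E_{\widehat{\mathcal M}}\le O_p(\Delta)+O_p(1)\sqrt{\mathcal E_{\widehat{\mathcal M}}} .$$
Hence $\mathcal E_{\widehat{\mathcal M}}=O_p(\Delta)$. ∎
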